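# The exact order of saddle points in linear neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A saddle point has order $q$ if the largest decrease of the loss within distance $\varepsilon$ is $\Theta(\varepsilon^q)$. For general polynomial objectives the fourth-order test is already intractable, and for deep linear networks only the saddles of order two had been characterized. We determine the order of every saddle of a deep linear network under the squared loss, for all depths, widths and data. It follows from one comparison of singular values and from the ranks of certain partial products. We then treat linear networks on arbitrary acyclic graphs with dense input and output connections and no weight sharing, where shortest augmenting paths take the place of ranks. In both settings, local optimality of every order is decidable in polynomial time. If either structural assumption is dropped, the fourth-order test becomes coNP-hard.

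## 1 Introduction

Deep neural networks are trained by local search on nonconvex losses, and training often stalls on long plateaus. Saddle points are one cause. When the Hessian has a negative eigenvalue, the saddle is called strict, and noisy gradient descent leaves it quickly (Ge et al., 2015). Otherwise, descent is visible only in higher derivatives. Anandkumar & Ge (2016) showed that third-order information can still be used efficiently, but the problem is NP-hard at order four (see also Murty & Kabadi, 1987).

Deep *linear* networks are the standard model in which such questions can be answered exactly. Baldi & Hornik (1989) described the critical points for one hidden layer. Kawaguchi (2016) proved that local minima are global at every depth, and observed that non-strict saddles appear once there are three weight matrices. Yun et al. (2018) gave a rank test that separates global minima from saddles, and Zhou & Liang (2018) parametrized the critical points. The finest classification is due to Achour et al. (2024). Under genericity assumptions on the data, they decide which saddles are strict.

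Beyond the Hessian, results concern special points. The origin is a saddle whose order equals the depth, which governs training from small weights (Saxe et al., 2014; Jacot et al., 2021; see Rawal & DeWeese, 2026, for nonlinear networks). Recent work computes Kurdyka–Łojasiewicz exponents, which control convergence to minimizers (Josz & Ouyang, 2026; Elhishi et al., 2026). To our knowledge, neither the order of a general non-strict saddle nor the complexity of computing it has been determined.

### 1.1 Our contributions

We answer both questions.

- Theorem 2.1 gives the exact order of every saddle of a deep linear network. The classification of Achour et al. (2024) separates order two from all higher orders for generic data. Ours separates all orders, holds for all data, and is computable in polynomial time. The order also determines the fastest escape of gradient flow from the saddle level (Proposition 2.3).

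- Theorem 4.1 computes the order for arbitrary hidden architectures, including skip connections, pruned layers and frozen hidden weights. Depth no longer bounds the order: two sparsely connected hidden layers of width $h$ can produce order $h+2$.

- Theorem 4.3 shows that neither assumption of Theorem 4.1 can be dropped. With shared weights, or with frozen input and output layers, testing fourth-order optimality is coNP-hard.

## 2 Orders of saddle points of deep linear neural networks

This section sets up the problem, states the classification, and draws its consequences.

### 2.1 Problem formulation and notation

Let $X\in\mathbb R^{d_0\times m}$ hold the inputs and $Y\in\mathbb R^{d_n\times m}$ the targets. A network of depth $n\ge2$ has weights $W=(W_1,\dots,W_n)$, with $W_i\in\mathbb R^{d_i\times d_{i-1}}$, and loss
$$L(W)=\tfrac12\|W_n\cdots W_1X-Y\|^2 .$$
At a critical point $W$, define
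$$\operatorname{drop}(\varepsilon)=L(W)-\min_{\|\theta\|\le\varepsilon}L(W+\theta).$$
We call $W$ a *saddle* if it is not a local minimum. It has *order* $q$ if $\operatorname{drop}(\varepsilon)=\Theta(\varepsilon^q)$ as $\varepsilon\to0$. It is a *$p$-th order local minimum* if $\operatorname{drop}(\varepsilon)=o(\varepsilon^p)$. Thus a saddle of order $q$ is a $p$-th order local minimum exactly when $p<q$.

**Assumptions.** The data and the widths are arbitrary. In statements about running time, the data and weights are rational.

**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $A^+$ for the pseudoinverse. Implicit constants may depend on $X$, $Y$ and $W$. Put $W_0=X$ and $W_{b:a}=W_b\cdots W_a$, an empty product being the identity. Define
$$F=W_{n:0},\qquad r=\operatorname{rank}F,\qquad G=YX^+X-F .$$
So $F$ is the output, and $G$ is the part of the residual that a linear map could still fit. Let $\sigma_r(F)$ be the smallest nonzero singular value of $F$, with $\sigma_0=\infty$.

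### 2.2 A formula for the order

A nonempty set of layers $i_1<\dots<i_q$ is an **escape set** if
$$\operatorname{rank}W_{i_{t+1}-1:\,i_t+1}>r\quad(1\le t<q),\qquad\text{and}\qquad W_{i_1-1:0}\,G^{T}\,W_{n:i_q+1}\neq0 .$$
A single layer is an escape set exactly when its gradient is nonzero. An escape set $\{i<j<k\}$ is **stiff** if
$$\operatorname{rank}W_{j-1:i+1}=\operatorname{rank}W_{j-1:0}\qquad\text{and}\qquad \operatorname{rank}W_{k-1:j+1}=\operatorname{rank}W_{n:j+1}.$$

**Theorem 2.1.** *Let $W$ be a critical point of $L$. If $\|G\|_{\rm op}>\sigma_r(F)$, then $W$ has order 2. Otherwise:*

1. *If there is no escape set, $W$ is a global minimum.*
2. *If the smallest escape sets have size 3 and all of them are stiff, $W$ has order 4.*
3. *In every other case, the order of $W$ is the size of a smallest escape set.*

These conditions can be checked in polynomial time. The inequality $\|G\|_{\rm op}\le\sigma_r(F)$ is equivalent to $GG^T\otimes F^+(F^+)^T\preceq I$. To find a smallest escape set, draw an arc $i\to j$ whenever $i<j$ and $\operatorname{rank}W_{j-1:i+1}>r$. Then take a shortest path among those whose endpoints $i,k$ satisfy $W_{i-1:0}G^TW_{n:k+1}\ne0$. Together with the stiffness test, this uses $O(n^2)$ rank computations.

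**Corollary 2.2.**

1. *Every saddle has order at most $n$, except that order 4 is possible when $n=3$.*
2. *Case 2 of Theorem 2.1 does not occur if $\operatorname{rank}(YX^T)=\min\{\operatorname{rank}X,d_n\}$.*
3. *For every $r<\min\{\operatorname{rank}(YX^T),d_1,\dots,d_{n-1}\}$ and every $2\le q\le n$, there is a saddle of order $q$ whose output has rank $r$.*

The order also has a dynamical meaning. Consider gradient flows started within distance $\varepsilon$ of $W$, at loss at most $L(W)$. Let $T_\delta(\varepsilon)$ be the infimum of the times they need to reach loss $L(W)-\delta$. The following fact holds for any polynomial loss and is proved in Appendix B.

**Proposition 2.3.** *Let $W$ have order $q$, and fix a sufficiently small $\delta>0$. Then $T_\delta(\varepsilon)=\Theta(\log(1/\varepsilon))$ if $q=2$, and $T_\delta(\varepsilon)=\Theta(\varepsilon^{2-q})$ if $q\ge3$.*

**Remarks.** Under their respective assumptions, case 1 corresponds to the global optimality test of Yun et al. (2018), and escape sets of size two are the non-tightened pivots of Achour et al. (2024).

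A saddle can have high order although no layer vanishes. Take $X=Y=I_2$, $n\ge3$, and $W_i=e_1e_2^T$ for all $i$. A set is an escape set exactly when it meets every pair of cyclically consecutive layers, so the order is $\lceil n/2\rceil$.

The exceptional case occurs, and the order can exceed the depth. Take $X=I_2$, $Y=e_2e_2^T$, $W_1=(u,b)$, $W_2=a$ and $W_3=(v,c)^T$. Then
$$L=\tfrac12-abc+\tfrac12a^2(u^2+b^2)(v^2+c^2).$$
The point $u=v=1$, $a=b=c=0$ is a local minimum on every line through it. Along the curve $u=v=1$, $b=c=\varepsilon$, $a=\varepsilon^2$, however, the loss falls by about $\varepsilon^4/2$.

## 3 Analysis of deep linear networks

We now prove Theorem 2.1 and Corollary 2.2. Sections 3.1 and 3.2 use only two properties of the network, and they will serve again for general architectures.

### 3.1 Removing the fitted part

Let the rows of $Q$ be an orthonormal basis of the row space of $X$. Then $X_0=XQ^T$ has full column rank. Let $P(\theta)$ be the end-to-end matrix at $W+\theta$, multiplied on the right by $X_0$, and put $M=YQ^T$. Up to an additive constant, $L(W+\theta)$ equals
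$$f(\theta)=\tfrac12\|P(\theta)-M\|^2 .$$
The matrices $P(0)=FQ^T$ and $M-P(0)=GQ^T$ have the same nonzero singular values as $F$ and $G$. The two properties are as follows.

**(P1)** For small $\theta$ and small square matrices $S,T$, there is $\theta'$ with $\|\theta'-\theta\|=O(\|S\|+\|T\|)$ and $P(\theta')=(I+S)P(\theta)(I+T)$.

**(P2)** Every minor of $P(\theta)$ is a polynomial that is affine in each scalar weight.

For (P1), multiply the last layer on the left by $I+S$ and the first layer on the right by $I+X_0TX_0^+$. Property (P2) holds because $P$ is affine in each scalar weight, with a coefficient of rank at most one.

By (P1) and criticality, $P(0)$ and $M-P(0)$ have orthogonal row spaces and orthogonal column spaces. In suitable orthonormal bases,
$$P(0)=\operatorname{diag}(\Sigma,0),\qquad M=\operatorname{diag}(\Sigma,G_0),$$
where $\Sigma$ is a positive diagonal $r\times r$ matrix. The next lemma is the rotation argument of Baldi & Hornik (1989).

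**Lemma 3.1.** *If $\|G\|_{\rm op}>\sigma_r(F)$, then $W$ has order 2.*

*Proof.* Put $\sigma=\sigma_r(F)$ and $\gamma=\|G\|_{\rm op}$. Using (P1), rotate a pair of singular vectors of $P(0)$ for $\sigma$ through an angle $t$ towards a top pair of singular vectors of $M-P(0)$. This preserves $\|P\|$ and increases $\langle M,P\rangle$ by $\sigma(\gamma-\sigma)\sin^2t$. So $\operatorname{drop}(\varepsilon)=\Omega(\varepsilon^2)$. The matching upper bound holds at any critical point. ∎

From now on assume $\|G\|_{\rm op}\le\sigma_r(F)$. As in Yun et al. (2018), we compare the network with rank-constrained least squares. By the Eckart–Young theorem,
$$\tfrac12\|R-M\|^2\ge f(0)\qquad\text{whenever }\operatorname{rank}R\le r. \tag{1}$$
For small $\theta$, write
$$P(\theta)=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad N(\theta)=D-CA^{-1}B,\qquad \varphi(\theta)=\langle G_0,N(\theta)\rangle ,$$
where $A$ is $r\times r$. If $r=0$, then $N=P$. The Schur complement $N$ is analytic and vanishes at $0$.

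**Lemma 3.2.** *There is a constant $c_0$ such that, for small $\theta$,*
$$f(\theta)-f(0)\ge-\varphi(\theta)-c_0\|\theta\|^2\|N(\theta)\|+\tfrac12\|N(\theta)\|^2. \tag{2}$$
*Moreover, let $S,T$ be small and put $N'=(I+S)N(\theta)(I+T)$. There is $\theta'$ of norm $O(\|\theta\|+\|S\|+\|T\|)$ with $N(\theta')=N'$ and*
$$f(\theta')-f(0)=-\langle G_0,N'\rangle+\tfrac12\|N'\|^2. \tag{3}$$

*Proof.* The matrix $R=P(\theta)-\operatorname{diag}(0,N)$ has rank $r$, and
$$f(\theta)=\tfrac12\|R-M\|^2+\langle CA^{-1}B-G_0,N\rangle+\tfrac12\|N\|^2 .$$
Since $B,C=O(\|\theta\|)$, inequality (1) gives (2).

Block elimination turns $P(\theta)$ into $\operatorname{diag}(\Sigma,N)$ by left and right factors that are within $O(\|\theta\|)$ of the identity. Two further block diagonal factors give $\operatorname{diag}(\Sigma,N')$. By (P1), this matrix is $P(\theta')$ for a suitable $\theta'$, and (3) follows. ∎

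### 3.2 Two orders of vanishing

Let $\mu$ and $\nu$ be the lowest degrees in the Taylor series of $N$ and $\varphi$. In (3), a gain of degree $\nu$ competes with a cost of degree $2\mu$. The next proposition shows that the gain has the lower degree unless the order is at most four. The difficult fourth-order test is therefore never needed.

**Proposition 3.3.** *If $G_0=0$ or $N\equiv0$, then $W$ is a global minimum. Otherwise,*
$$\max\{2,\mu\}\le\nu\le\mu+2\qquad\text{and}\qquad\operatorname{drop}(\varepsilon)=O(\varepsilon^\nu).$$
*In that case, $W$ has order $\nu$ if $\mu\ge2$, and $\operatorname{drop}(\varepsilon)=\Omega(\varepsilon^4)$ if $\mu=1$.*

*Proof.* If $G_0=0$, then $f(0)=0$. If $N\equiv0$, all minors of $P$ of size $r+1$ vanish near $0$, hence everywhere, and (1) gives global optimality. Assume neither holds.

Clearly $\nu\ge\mu$. The linear part of $\varphi$ is that of $-f$, so $\nu\ge2$.

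Choose $v$ with $N(\delta v)=\delta^\mu N_*+O(\delta^{\mu+1})$ and $N_*\ne0$. Since $SN_*T$ can be any matrix of rank one, we can fix $S,T$ with $\langle G_0,SN_*T\rangle=1$. For signs $s,t\in\{\pm1\}$, put
$$N_{st}=(I+s\varepsilon S)\,N(\delta v)\,(I+t\varepsilon T).$$
By Lemma 3.2, each $N_{st}$ is attained at distance $O(\delta+\varepsilon)$. Expanding gives
$$\tfrac14\sum_{s,t}st\,\langle G_0,N_{st}\rangle=\varepsilon^2\delta^\mu(1+O(\delta)), \tag{4}$$
$$\tfrac12\sum_{s}\langle G_0,N_{ss}\rangle=\varphi(\delta v)+\varepsilon^2\delta^\mu(1+O(\delta)). \tag{5}$$
With $\delta=\varepsilon$, equation (4) gives a point of norm $O(\varepsilon)$ where $|\varphi|\ge\varepsilon^{\mu+2}/2$. Hence $\nu\le\mu+2$. Now (2) gives $\operatorname{drop}(\varepsilon)=O(\varepsilon^\nu+\varepsilon^{\mu+2})=O(\varepsilon^\nu)$.

(If $\nu<2\mu$.) Each entry of $(\det A)N$ is a minor of $P$. By (P2), $(\det A)\varphi$ is affine in each weight. Since $\det\Sigma\ne0$, the same holds for the lowest homogeneous part $\varphi_\nu$ of $\varphi$. Choose one of its monomials, give the variables of that monomial suitable values $\pm1$, and set all other variables to zero. This yields $w$ with $\varphi_\nu(w)>0$. Apply (3) with $N'=N(\varepsilon w)$. The loss falls by $\varepsilon^\nu\varphi_\nu(w)+O(\varepsilon^{\nu+1})$, so the order is $\nu$.

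(If $\nu\ge2\mu$.) Then either $\mu=1$, or $\mu=2$ and $\nu=4$. Both $\varphi(\delta v)$ and $\|N_{ss}\|^2$ are $O(\delta^{2\mu})$. By (3) and (5), one of the two signs $s$ lowers the loss by at least
$$\tfrac12\varepsilon^2\delta^\mu-c_1\delta^{2\mu},$$
for a constant $c_1>0$. Take $\delta^\mu=\varepsilon^2/(4c_1)$. Then $\delta=O(\varepsilon)$, because $\mu\le2$, and the decrease is at least $\varepsilon^4/(16c_1)$. This proves the remaining claims. ∎

### 3.3 The reduced network

We return to a chain of layers. The linear map $W_1\mapsto W_1X_0$ is onto, so we may absorb $X_0$ into $W_1$ and take $X=I$. This preserves the order, $\mu$, $\nu$, the escape sets and their stiffness.

We split each layer into a fitted part and a remainder, as in Achour et al. (2024). Let $U_0$ be the span of the first $r$ input coordinates, and let $\Pi$ project onto the first $r$ output coordinates. Put
$$U_i=W_{i:1}U_0,\qquad K_i=\ker(\Pi W_{n:i+1}).$$
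Since $\Pi W_{n:1}$ is invertible on $U_0$, we have $\mathbb R^{d_i}=U_i\oplus K_i$. The matrix $W_i$ maps $U_{i-1}$ bijectively onto $U_i$ and restricts to a map $Z_i:K_{i-1}\to K_i$. Consequently,
$$Z_{n:1}=0,\qquad \operatorname{rank}W_{b:a}=r+\operatorname{rank}Z_{b:a},$$
$$W_{i-1:1}G^TW_{n:k+1}=\operatorname{diag}(0,\;Z_{i-1:1}G_0^TZ_{n:k+1}).$$
For maps $\Delta_i:K_{i-1}\to K_i$, define
$$\tilde N(\Delta)=(Z_n+\Delta_n)\cdots(Z_1+\Delta_1),\qquad\tilde\varphi=\langle G_0,\tilde N\rangle .$$

**Lemma 3.4.** *For small $\theta$, we have $N(\theta)=\tilde N(\Delta)$ for some $\Delta=O(\|\theta\|)$. Conversely, each small $\Delta$ arises from some $\theta=O(\|\Delta\|)$ with*
$$f(\theta)-f(0)=-\tilde\varphi(\Delta)+\tfrac12\|\tilde N(\Delta)\|^2. \tag{6}$$
*In particular, $\tilde N$ and $\tilde\varphi$ vanish to orders $\mu$ and $\nu$.*

*Proof.* Let $W'=W+\theta$ and $K_i'=\ker(\Pi W'_{n:i+1})$. The map $\Pi W'_{n:i+1}$ remains invertible on $U_i$. So $K_i'$ is the graph of a linear map $K_i\to U_i$ that is analytic in $\theta$ and vanishes at $0$. Identify $K'_i$ with $K_i$ by projecting along $U_i$. Then the restriction $W_i':K'_{i-1}\to K_i'$ becomes $Z_i+\Delta_i$, with $\Delta_i=O(\|\theta\|)$. The space $K_0'$ consists of the vectors $(-A^{-1}Bx,x)$, and $P(\theta)$ sends such a vector to $(0,N(\theta)x)$. Hence $N(\theta)=\tilde N(\Delta)$.

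For the converse, add $\operatorname{diag}(0,\Delta_i)$ to each $W_i$. The product becomes $\operatorname{diag}(\Sigma,\tilde N(\Delta))$. ∎

**Lemma 3.5.** *The size of a smallest escape set is $\nu$. If there is no escape set, then $\varphi\equiv0$.*

*Proof.* Expand $\tilde\varphi$ into one multilinear term for each nonempty set of layers $i_1<\dots<i_q$. Different sets involve different monomials, so these terms cannot cancel. At $\Delta_{i}=x_iy_i^T$, the term equals
$$\big(y_{i_1}^TZ_{i_1-1:1}G_0^TZ_{n:i_q+1}x_{i_q}\big)\prod_{t<q}\big(y_{i_{t+1}}^TZ_{i_{t+1}-1:i_t+1}\,x_{i_t}\big). \tag{7}$$
Each vector occurs in exactly one factor, and matrices of rank one span all matrices. The term is therefore nonzero exactly when all $q$ matrices in (7) are nonzero. This is the definition of an escape set. ∎

### 3.4 Proof of Theorem 2.1

Lemma 3.1 covers $\|G\|_{\rm op}>\sigma_r(F)$. Otherwise, if there is no escape set, then $\varphi\equiv0$, and Proposition 3.3 shows that $W$ is a global minimum. If $4\le\nu<\infty$, then $\mu\ge2$, and the order is $\nu$. It remains to treat $\nu=2$ and $\nu=3$.

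The linear part of $\tilde N$ is
$$\tilde N_1=\sum_jZ_{n:j+1}\Delta_jZ_{j-1:1}.$$
Call layer $j$ *live* if $Z_{n:j+1}\ne0$ and $Z_{j-1:1}\neq0$. Only live layers contribute to this sum.

**The case $\nu=2$.** Let $\{i<j\}$ be an escape set. Perturb only these two layers, by $\Delta_i=s\,x_iy_i^T$ and $\Delta_j=t\,x_jy_j^T$. For any $x_i$ with $Z_{j-1:i+1}x_i\ne0$, formula (7) lets us choose the other vectors so that $\tilde\varphi=st$.

If $Z_{j-1:1}=0$, then $\tilde N_1$ does not depend on $t$. Otherwise, take $x_i=Z_{i:1}z$, where $Z_{j-1:1}z\ne0$. Then $Z_{n:i+1}x_i=Z_{n:1}z=0$, so $\tilde N_1$ does not depend on $s$. In either case, the quadratic part of (6) is $-st$ plus a multiple of just one of $s^2,t^2$. It is indefinite, so the order is 2.

**The case $\nu=3$.** We first note that
$$j\text{ live}\quad\Longrightarrow\quad Z_{j-1:1}G_0^T=0\ \text{ and }\ G_0^TZ_{n:j+1}=0. \tag{8}$$
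Otherwise $\{j,n\}$ or $\{1,j\}$ would be an escape set of size at most two.

Let $\{i<j<k\}$ be an escape set. Then $Z_{i'-1:1}G_0^T\ne0$ for all $i'\le i$, and $G_0^TZ_{n:k'+1}\ne0$ for all $k'\ge k$. By (8), every live layer lies strictly between $i$ and $k$.

*Suppose some escape set $\{i<j<k\}$ is not stiff.* Then at least one of the inclusions
$$\operatorname{col}Z_{j-1:1}\subseteq\operatorname{col}Z_{j-1:i+1},\qquad \ker Z_{k-1:j+1}\subseteq\ker Z_{n:j+1}$$
is strict. So there are $x_j,y_j$ with
$$Z_{k-1:j+1}x_j\ne0,\qquad y_j^TZ_{j-1:i+1}\ne0,\qquad Z_{n:j+1}x_jy_j^TZ_{j-1:1}=0.$$
Put $\Delta_j=x_jy_j^T$. By (7), we can choose $\Delta_i,\Delta_k$ so that $\tilde\varphi(\varepsilon\Delta)=\varepsilon^3$, with the other layers unperturbed. Layers $i$ and $k$ are not live, so $\tilde N(\varepsilon\Delta)=O(\varepsilon^2)$. By (6), the loss falls by $\varepsilon^3-O(\varepsilon^4)$. Proposition 3.3 gives the matching upper bound, so the order is 3.

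*Suppose all escape sets of size three are stiff.* The middle layer of a stiff set is live, so $\mu=1$ and $\operatorname{drop}(\varepsilon)=\Omega(\varepsilon^4)$. We prove the reverse bound.

Let $s$ and $t$ be the first and last live layers, and put
$$E=\sum_{j\text{ live}}Z_{t:j+1}\Delta_jZ_{j-1:s},\qquad\text{so that}\qquad \tilde N_1=Z_{n:t+1}EZ_{s-1:1}.$$
Fix the outer layers $i,k$ of an escape set of size three. A set $\{i<j<k\}$ is an escape set exactly when $j$ is live. Indeed, stiffness gives one direction, and the other holds because factors of a nonzero product are nonzero. The cubic terms of $\tilde\varphi$ with outer layers $i,k$ therefore sum to
$$\big\langle G_0,\;Z_{n:k+1}\Delta_k\,(Z_{k-1:t+1}EZ_{s-1:i+1})\,\Delta_iZ_{i-1:1}\big\rangle .$$
Stiffness of $\{i,s,k\}$ and $\{i,t,k\}$ gives fixed matrices $R,R'$ with
$$Z_{s-1:i+1}=Z_{s-1:1}R,\qquad Z_{k-1:t+1}=R'Z_{n:t+1}.$$
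So the matrix in parentheses equals $R'\tilde N_1R$. Sum over $(i,k)$, and use $\tilde N_1=\tilde N+O(\|\Delta\|^2)$ and Lemma 3.4. We obtain
$$|\varphi(\theta)|=O\big(\|\theta\|^2\|N(\theta)\|+\|\theta\|^4\big).$$
Substituting in (2) and minimizing over $\|N(\theta)\|$ gives $f(\theta)-f(0)\ge-O(\|\theta\|^4)$. Hence the order is 4. ∎

### 3.5 Proof of Corollary 2.2

Part 1 holds because escape sets have size at most $n$, and case 2 requires $n\ge3$.

Under the hypothesis of part 2, $M$ has full rank, and so does $G_0$. In case 2 there is a live layer, so by (8) both $G_0$ and $G_0^T$ have nontrivial kernels. This is a contradiction.

For part 3, write $M=\operatorname{diag}(\Sigma,G_0)$, with the $r$ largest singular values in $\Sigma$. Choose block diagonal layers whose first blocks multiply to $\Sigma$ and whose second blocks satisfy $\langle G_0,Z_{n:1}\rangle\ne0$. Now replace $q$ of the blocks $Z_i$ by zero. These $q$ layers form an escape set, and every escape set contains them. Since $q\ge2$, the point is critical and has no live layer. By Theorem 2.1, its order is $q$. ∎

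## 4 Extension to arbitrary architectures

With skip connections or missing edges, ranks of layer products no longer describe the network. Creating a new direction may require rerouting signals that are already in use. We describe this by augmenting paths, in analogy with the exchange graphs of matroid intersection (Lawler, 1975).

### 4.1 Problem formulation and notation

A network is a directed acyclic graph with input, hidden and output neurons. Inputs have no incoming edges, and outputs have no outgoing edges. Each neuron other than an input computes the weighted sum of its predecessors. Each edge weight is either trainable or frozen at an arbitrary value. Let $F$ be the output on $X$. The loss is $\frac12\|F-Y\|^2$, and $r$ and $G$ are defined as before.

**Assumptions.**

- *No sharing.* Distinct trainable edges have independent weights.
- *Dense ends.* A neuron with an edge from one input has trainable edges from all inputs. A neuron with an edge to one output has trainable edges to all outputs.

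The hidden part is unrestricted. It may contain residual connections, pruned layers, or low-rank adapters around frozen weights.

**Notation.** Let $\Gamma_{uv}$ be the sum, over all paths from $v$ to $u$, of the product of the weights on the path, with $\Gamma_{vv}=1$. A trainable edge $e$ runs from $e^-$ to $e^+$. Let $a_e\in\mathbb R^{1\times m}$ hold the values of $e^-$ on the data, and let $b_e$ be the column $(\Gamma_{u,e^+})_{u\text{ output}}$. Define
$$\kappa(e,g)=\Gamma_{g^-,e^+}-a_gF^+b_e .$$
An **augmenting path** of length $q$ is a sequence of trainable edges $e_1,\dots,e_q$ with
$$\kappa(e_t,e_{t+1})\ne0\quad(1\le t<q),\qquad a_{e_1}G^Tb_{e_q}\ne0 .$$
A trainable edge $e$ is **live** if $a_e\notin\operatorname{row}F$ and $b_e\notin\operatorname{col}F$.

### 4.2 The order as a shortest path

The results of this section are proved in Appendix A.

**Theorem 4.1.** *Let $W$ be a critical point of a network satisfying both assumptions. If $\|G\|_{\rm op}>\sigma_r(F)$, then $W$ has order 2. Otherwise:*

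1. *If there is no augmenting path, $W$ is a global minimum.*
2. *If there is an augmenting path and no live edge, the order is the length of a shortest augmenting path.*
3. *If there is an augmenting path and a live edge, the order is 2, 3 or 4. It is 2 if the Hessian has a negative eigenvalue. If not, it is 4 when the third derivative vanishes on the kernel of the Hessian, and 3 otherwise.*

*The order can be computed in deterministic polynomial time.*

A fully connected network with two hidden layers has saddles of order at most four. Pruning can raise the order without limit.

**Proposition 4.2.** *For every $h\ge2$, there is a network with two hidden layers of width $h$, joined by a bidiagonal matrix, that has a saddle of order $h+2$ for suitable data.*

Finally, tractability depends on both assumptions.

**Theorem 4.3.** *Deciding whether a given critical point is a fourth-order local minimum is coNP-hard in each of the following classes:*

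1. *networks with dense ends and shared hidden weights;*
2. *networks without sharing whose input and output weights are frozen.*

**Discussion and future work.** Our tests use exact ranks. A version for approximate critical points would need bounds that are uniform in the relevant singular values. Proposition 2.3 concerns the best start at or below the saddle level, and we do not determine the escape time after a random perturbation. Other losses also remain open, since the analogue of (1) can fail for them.

## References

E. M. Achour, F. Malgouyres, S. Gerchinovitz. The loss landscape of deep linear neural networks: a second-order analysis. *JMLR*, 2024.

A. Anandkumar, R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. *COLT*, 2016.

P. Baldi, K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks*, 1989.

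J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

A. Elhishi, C. Roux, A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.

R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

L. Gurvits. Classical deterministic complexity of Edmonds' problem and quantum entanglement. *STOC*, 2003.

A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.

C. Josz, W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553, 2026.

K. Kawaguchi. Deep learning without poor local minima. *NIPS*, 2016.

K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Annals of Mathematics*, 2000.

E. L. Lawler. Matroid intersection algorithms. *Mathematical Programming*, 1975.

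C. Ling, J. Nie, L. Qi, Y. Ye. Biquadratic optimization over unit spheres and semidefinite programming relaxations. *SIAM Journal on Optimization*, 2009.

K. G. Murty, S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 1987.

D. Rawal, M. R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288, 2026.

A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

C. Yun, S. Sra, A. Jadbabaie. Global optimality conditions for deep neural networks. *ICLR*, 2018.

Y. Zhou, Y. Liang. Critical points of linear neural networks: analytical forms and landscape properties. *ICLR*, 2018.

## A Analysis of arbitrary architectures

Dense ends give (P1), by the same multiplications as before. Acyclicity and the absence of sharing give (P2). So Sections 3.1 and 3.2 apply without change, and we keep their notation.

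### A.1 Proof of Theorem 4.1

By Lemma 3.1, assume $\|G\|_{\rm op}\le\sigma_r(F)$.

**Expansion in walks.** Let $\mathcal A$ have rows $a_eQ^T$, let $\mathcal B$ have columns $b_e$, and put $\mathcal K_{ge}=\Gamma_{g^-,e^+}$ and $\Theta=\operatorname{diag}(\theta)$. The perturbation injects at $e^+$ an extra signal $z_e$, equal to $\theta_e$ times the value of $e^-$. Hence $y=P(\theta)x$ is determined by
$$y=P(0)x+\mathcal Bz,\qquad z=\Theta(\mathcal Ax+\mathcal Kz). \tag{9}$$
Split $x$, $y$, $\mathcal A$ and $\mathcal B$ according to the blocks of $P(0)$. The Schur complement sends $x_2$ to $y_2$ under the constraint $y_1=0$, which says $x_1=-\Sigma^{-1}\mathcal B_1z$. The $(g,e)$ entry of $\mathcal K-\mathcal A_1\Sigma^{-1}\mathcal B_1$ is $\kappa(e,g)$. Solving for $z$ by a geometric series gives
$$N(\theta)=\sum_{q\ge1}\ \sum_{e_1,\dots,e_q}\theta_{e_1}\cdots\theta_{e_q}\Big(\prod_{t<q}\kappa(e_t,e_{t+1})\Big)\,\bar b_{e_q}\bar a_{e_1}, \tag{10}$$
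where $\bar a_e$ are the rows of $\mathcal A_2$ and $\bar b_e$ the columns of $\mathcal B_2$.

Draw an arc $e\to g$ when $\kappa(e,g)\ne0$. Call $e$ a source if $\bar a_e\ne0$ and a sink if $\bar b_e\ne0$. The live edges are those that are both. The nonzero terms of (10) are the walks from sources to sinks, and we measure a walk $e_1,\dots,e_q$ by $q$.

On a shortest such walk, $e_t$ is at distance exactly $t-1$ from the sources. The monomial therefore determines the walk, and these terms do not cancel. So $\mu$ is the length of a shortest source–sink walk. In particular, $\mu=1$ exactly when there is a live edge.

Since $\langle G_0,\bar b_g\bar a_e\rangle=a_eG^Tb_g$, the nonzero terms in the expansion of $\varphi$ are the augmenting paths. If there are none, Proposition 3.3 gives case 1. Otherwise $G_0\ne0$ and $N\not\equiv0$. Writing $\ell$ for the length of a shortest augmenting path, we have
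$$\mu\le\ell\le\nu\le\mu+2 .$$

**Case 2.** Here $\mu\ge2$, so the order is $\nu$, and we must show $\nu=\ell$. This is immediate if $\ell=\mu+2$. If $\ell=\mu$, it follows from the absence of cancellation just shown.

Suppose $\ell=\mu+1\ge3$, and let $e_1,\dots,e_\ell$ be a shortest augmenting path. Its edges are distinct, and there is no arc $e_s\to e_t$ with $t\ge s+2$. Otherwise we could shorten it while keeping its endpoints.

Any augmenting path with the same monomial has the form $e_{\pi(1)},\dots,e_{\pi(\ell)}$, for a permutation $\pi$ with
$$\pi(t+1)\le\pi(t)+1 .$$
Since $e_{\pi(1)}$ is a source and $e_{\pi(\ell)}$ is a sink, minimality of $\mu$ gives $\pi(1)\le2$ and $\pi(\ell)\ge\ell-1\ge2$. Thus the value 1 is not in the last position, and it must be followed by the value 2. This excludes $\pi(1)=2$. So $\pi(1)=1$, and by induction $\pi$ is the identity. The monomial survives in $\varphi$, and $\nu=\ell$.

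**Case 3.** Proposition 3.3 gives $\operatorname{drop}(\varepsilon)=\Omega(\varepsilon^4)$. The rest is the third-order test of Anandkumar & Ge (2016). A negative eigenvalue gives order 2. A positive semidefinite Hessian gives $\operatorname{drop}(\varepsilon)=O(\varepsilon^3)$, and this rate is attained on a line if the cubic form is nonzero on the kernel. If the cubic form vanishes there, let $v$ be the component of $\theta$ orthogonal to the kernel. For some $c>0$,
$$f(\theta)-f(0)\ge c\|v\|^2-O(\|v\|\|\theta\|^2)-O(\|\theta\|^4)\ge-O(\|\theta\|^4).$$

**Running time.** The matrices $\Gamma$, $F^+$ and $G$ are computed by exact linear algebra, and $\ell$ by breadth-first search from each edge. The derivatives of $f$ up to order three follow from (9). A cubic form vanishes on a subspace exactly when its symmetric trilinear form vanishes on all triples of basis vectors. Every step takes polynomial time. ∎

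### A.2 Proof of Proposition 4.2

Take $X=I_h$ and $Y=\operatorname{diag}(2,\dots,2,1)$. Let $W_1$ and $W_3$ be dense, and let $W_2$ be upper bidiagonal. Consider the point
$$W_2=\sum_{i<h}e_ie_{i+1}^T,\qquad W_1=W_2^T,\qquad W_3=\operatorname{diag}(2,\dots,2,0).$$
Here $F=W_3$, $r=h-1$ and $G_0=1<\sigma_r(F)$. At perturbed weights $W'$,
$$\varphi=N=\frac{\det W_3'\,\det W_2'\,\det W_1'}{\det A}.$$
The three factors in the numerator vanish to orders $1$, $h$ and $1$. So $\varphi$ has no linear part, the point is critical, and $\mu=\nu=h+2$. Proposition 3.3 gives the order. ∎

### A.3 Proof of Theorem 4.3

Deciding whether a rational biquadratic form $p(x,w)=\sum p_{ijkl}\,x_iw_jx_kw_l$ is nonnegative everywhere is coNP-hard (Gurvits, 2003; Ling et al., 2009). We reduce from this problem.

**(Shared weights.)** Use one input and one output, with $X=1$ and $Y=-1$. Attach the input to one hidden neuron by a trainable weight $u$, and attach another hidden neuron to the output by a trainable weight $v$. Join these two neurons by one path for each monomial. The path carries the shared weights $x_i,w_j,x_k,w_l$ and the frozen weight $p_{ijkl}$.

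The loss is $\frac12(1+uv\,p(x,w))^2$. The critical point $u=v=1$, $x=w=0$ is a local minimum if $p\ge0$, and has order 4 otherwise.

**(Frozen ends.)** For each quadruple $(i,j,k,l)$, create a chain of four slots labelled $x_i,w_j,x_k,w_l$. Each slot $\alpha$ has one input, one output and two trainable weights $z_\alpha,z'_\alpha$. Put $Z=\operatorname{diag}(z)$ and $Z'=\operatorname{diag}(z')$. Let $J$ shift each slot to the next one in its chain, and send the last slot to zero. Let $H$ be block diagonal with respect to the labels, with blocks $I+\mathbf 1\mathbf 1^T$.

Consider the network with end-to-end matrix $N_1+N_2+N_3+N_4$, where
$$N_1=Z-HZ'H^{-1},\qquad N_t=Z(JZ)^{t-1}\quad(t=2,3,4).$$
It uses each trainable weight once. Frozen unit edges connect the edge $z_\alpha$ to its input, its output and the next edge of its chain. The edges $z'_\alpha$ lie between the frozen layers $H^{-1}$ and $-H$.

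We have $N_1=0$ exactly when $ZH=HZ'$, that is, when all weights with the same label are equal. Call this subspace $\mathcal V$ and identify it with the space of pairs $(x,w)$.

Take $X=I$. Let $Y$ be supported on the entries that join the first slot of a chain to its last slot. The matrices $N_2$, $N_4$ and $Y$ join an $x$-label to a $w$-label, while $N_1$ and $N_3$ join labels of the same kind. Also, the support of $N_2$ is disjoint from those of $N_4$ and $Y$. Hence, for $\theta=(z,z')$,
$$L(\theta)-L(0)=\tfrac12\|N_1+N_3\|^2+\tilde p(\theta)+\tfrac12\|N_4\|^2,\qquad \tilde p=\tfrac12\|N_2\|^2-\langle Y,N_4\rangle .$$
In particular, $0$ is critical. On $\mathcal V$, the term $\frac12\|N_2\|^2$ is a fixed biquadratic form, and $\langle Y,N_4\rangle$ can be any biquadratic form. Choose $Y$ so that $\tilde p=p$ on $\mathcal V$.

If $p$ takes a negative value, the loss falls at order four along a line in $\mathcal V$. If $p\ge0$, let $v$ be the component of $\theta$ orthogonal to $\mathcal V$. For some $c>0$,
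$$L(\theta)-L(0)\ge c\|v\|^2-O(\|v\|\|\theta\|^3)\ge-O(\|\theta\|^6).$$
So $0$ is a fourth-order local minimum exactly when $p\ge0$. ∎

## B Deferred proof of Proposition 2.3

Put $g(x)=L(W)-L(W+x)$. The flow is $\dot x=\nabla g$, and $\dot g=\|\dot x\|^2$. There are constants $c_1,c_2>0$ with $g(x)\le c_2\|x\|^q$ near $0$ and $\operatorname{drop}(\varepsilon)\ge2c_1\varepsilon^q$ for small $\varepsilon$.

**Lower bound.** We have $g\ge0$ along the flows under consideration. Suppose a trajectory passes from a small radius $\rho$ to radius $2\rho$ in time $t$. By Cauchy–Schwarz,
$$\rho^2\le t\int\|\dot x\|^2\le t\,c_2(2\rho)^q .$$
To reach $g=\delta$, it must cross the shells $\rho=\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to a fixed radius. Summing the crossing times gives the lower bound.

**Upper bound.** We control the ratio $g/\|x\|^q$ along the flow, a technique of Kurdyka et al. (2000). Let $\mathcal C=\{x\ne0:g(x)\ge c_1\|x\|^q\}$. We claim that for some $\alpha>0$,
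$$\frac{\|x\|\,\|\nabla g(x)\|}{q\,g(x)}\ge1-O(\|x\|^\alpha)\qquad\text{on }\mathcal C\text{ near }0. \tag{11}$$

The set $\mathcal C$ meets arbitrarily small spheres about $0$ in nonempty compact sets. The points that minimize the left side of (11) on these sets form a semialgebraic set with $0$ in its closure. By the curve selection lemma (Bochnak et al., 1998), it contains an analytic arc $\gamma(s)=s^kv+O(s^{k+1})$, for small $s>0$, with $v\ne0$ and $k\ge1$.

The analytic function $g\circ\gamma$ vanishes to order exactly $kq$. Therefore
$$\frac{\|\gamma\|\,\|\nabla g(\gamma)\|}{q\,g(\gamma)}\ge\frac{\|\gamma\|}{\|\gamma'\|}\cdot\frac{(g\circ\gamma)'}{q\,(g\circ\gamma)}=1+O(s).$$
The arc meets every small sphere, so (11) holds with $\alpha=1/k$.

Start the flow at a maximizer $x_0$ of $g$ on the $\varepsilon$-ball. Then $g(x_0)\ge2c_1\varepsilon^q\ge2c_1\|x_0\|^q$. While $x\in\mathcal C$ and $g\le\delta$, we have $\|x\|\le(g/c_1)^{1/q}$, and (11) gives
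$$\frac{d}{dt}\log\|x\|^q\le\frac{q\|\nabla g\|}{\|x\|}\le\frac{\dot g}{g}\big(1+O(g^{\alpha/q})\big).$$
Thus $\log(g/\|x\|^q)$ decreases by at most $O(\delta^{\alpha/q})$ in total. This is less than $\log2$ for small $\delta$, so the trajectory stays in $\mathcal C$ until $g=\delta$.

Along this part of the trajectory, (11) gives $\dot g=\|\nabla g\|^2\ge c\,g^{2-2/q}$ for some $c>0$. Integrating from $g(x_0)\ge2c_1\varepsilon^q$ to $\delta$ gives time $O(\varepsilon^{2-q})$ for $q\ge3$, and $O(\log(1/\varepsilon))$ for $q=2$. ∎
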